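\documentclass[journal,10pt]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calK}{\mathscr{K}}
\newcommand{\Abar}{\bar{A}}
\newcommand{\Bbar}{\bar{B}}
\newcommand{\Lbar}{\bar{L}}
\newcommand{\Xbar}{\bar{X}}
\newcommand{\dbar}{\bar{d}}
\newcommand{\kbar}{\bar{k}}
\newcommand{\VAR}{\operatorname{Var}}
\newcommand{\onevec}{\mathbf{1}}

\begin{document}

\title{Laplacian Eigenmaps under Noise and Occlusion:\\
A Proof from One Scalar Chernoff Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Laplacian eigenmaps is often applied to similarities that are measured
with error, and for only some pairs of objects.
Levin and Lyzinski showed that, after regularization, the resulting
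embedding is close to the noiseless one.
We give a self-contained proof of their theorem in about one page.
The idea is to take square roots of the entries of the squared Laplacian.
A scalar Chernoff bound controls all of these square roots at a common
scale, and the Frobenius norm bound follows because the entries themselves
sum to at most the number of objects.
The proof uses neither covariance calculations nor matrix concentration
inequalities.
It has explicit constants and covers the whole range of the regularization
parameter.
The original statement needs two corrections, both implicit in its proof,
and we show by example that neither can be avoided.
\end{abstract}

\section{Introduction and Motivation}
\label{sec:motivation}

\IEEEPARstart{S}{pectral} embeddings such as Laplacian
eigenmaps~\cite{BelNiy2003} represent $n$ objects by eigenvectors of a
normalized matrix of pairwise similarities.
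When similarities are costly, one would like to measure only some of them,
and those only roughly.
Levin and Lyzinski~\cite{LevLyz2016} justified this practice:
if a constant $r$ is added to every entry, then independent noise and
occlusion move an eigenspace by
$O(\delta^{-1} r^{-1} n^{-1/2} \log^{1/2} n)$ in Frobenius norm,
where $\delta$ is an eigengap.
The bound involves neither the dimension of the eigenspace nor the
fraction of entries observed.

\subsection{Problem Description}
The difficulty in this theorem is to show that the square of the observed
Laplacian concentrates in Frobenius norm.
In~\cite{LevLyz2016} this takes nine lemmas, which expand the squared norm
as a sum over four indices and estimate the covariances of its terms case
by case.
Our aim is to obtain the same bound with as little work as possible.

Once the degrees are replaced by their means, each entry of the squared
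Laplacian is a sum of independent nonnegative terms.
These sums may differ greatly in size, and so may their fluctuations,
so a common bound on the fluctuations is wasteful.
A common bound on the fluctuations of their \emph{square roots} is not.
It can be summed using the inequality
\begin{equation} \label{eq:factor}
 (x-y)^2 \le 2\,(x+y)\,(\sqrt{x}-\sqrt{y})^2, \qquad x,y \ge 0,
\end{equation}
and it gives exactly the required rate.

\subsection{The Model}
We work in the model of~\cite{LevLyz2016}.
Fix $p \in [0,1]$ and a symmetric matrix $\calK \in [0,1]^{n \times n}$
with zero diagonal.
Independently for each $i<j$, draw $K_{ij} \in [0,1]$ with mean
$\calK_{ij}$, and then set
\begin{equation} \label{eq:model}
 Y_{ij} = Y_{ji} = \begin{cases} K_{ij} &\text{with probability } p,\\
                                 0 &\text{with probability } 1-p.
                   \end{cases}
\end{equation}
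Put $Y_{ii}=0$.
Thus the entries of $Y$ above the diagonal are independent and lie in
$[0,1]$, and $\E Y = p\calK$.

\subsection{Laplacian Eigenmaps}
Let $J$ be the all-ones matrix and let $r>0$. Define
$$ A = Y + rJ, \qquad \Abar = \E A = p\calK + rJ. $$
Both matrices have entries in $[r,1+r]$, so their row sums $d_i$ and
$\dbar_i$ are at least $nr$.
The observed and clean regularized Laplacians are given by
$$ L_{ij} = \frac{A_{ij}}{(d_i d_j)^{1/2}}, \qquad
   \Lbar_{ij} = \frac{\Abar_{ij}}{(\dbar_i \dbar_j)^{1/2}}, $$
and the two embeddings are read off from their eigenvectors.
Each Laplacian is symmetric and similar to a stochastic matrix.
It therefore has $1$ as an eigenvalue and has spectral norm $1$.

\subsection{Notation}
\label{subsec:notation}
We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius
norms, and $\onevec$ for the all-ones vector.
To a pair $(B,\Bbar)$ of symmetric $n \times n$ matrices and an open
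interval $S \subset \R$ we attach the following quantities.
Let $\lambda_S(B)$ be the multi-set of eigenvalues of $B$ in $S$.
Let $k$ be its size, and let the columns of $X \in \R^{n \times k}$ be an
orthonormal basis for the span of the corresponding eigenvectors.
Define $\kbar$ and $\Xbar$ from $\Bbar$ in the same way.
The outer and inner eigengaps are
\begin{align*}
\delta  &= \inf\{ |\ell-s| : \ell \in \lambda_{S^c}(\Bbar),\ s \in S \},\\
\delta' &= \inf\{ |\ell-s| : \ell \in \lambda_{S}(\Bbar),\ s \notin S \}.
\end{align*}
We take $\inf\emptyset = \infty$, and regard a bound with denominator zero
as vacuous.

\subsection{Roadmap}
Section~\ref{sec:relatedwork} compares our argument with earlier ones.
Section~\ref{sec:mainresults} and the Appendix contain the entire proof.
The examples in Section~\ref{sec:examples} serve only to justify the form
of the statement, and Section~\ref{sec:discussion} concludes.

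\section{Related Work}
\label{sec:relatedwork}

\subsection{Squared Laplacians}
Besides~\cite{LevLyz2016}, the closest work is that of Rohe, Chatterjee
and Yu~\cite{RohChaYu2011}.
From them we take the plan of squaring the Laplacian, replacing degrees by
their means, bounding individual entries, and applying the Davis--Kahan
theorem~\cite{DavKah1970}. The inner gap $\delta'$ is also theirs.
For unweighted graphs with minimum expected degree $\tau n$, they bound the
error in the squared Laplacian by $o(\tau^{-2} n^{-1/2} \log n)$, provided
that $\tau^2 \log n > 2$.
With $r$ in the role of $\tau$, the covariance calculation
of~\cite{LevLyz2016} improves $\tau^{-2}$ to $\tau^{-1}$ and reaches
$r = \omega(n^{-1}\log n)$.
We show that an entrywise argument gives both improvements if it is carried
out on the square-root scale.

\subsection{Matrix Concentration}
There is a second route to the same rate.
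Oliveira~\cite{Oliveira2009} bounds the spectral norm error of the
Laplacian of a random graph by $O((d^{-1}\log n)^{1/2})$ when the minimum
expected degree $d$ is at least $C\log n$; see also~\cite{ChuRad2011}.
For $Cn^{-1}\log n \le r \le 1$, one can combine a weighted version of this
result with $\|L\|_F^2, \|\Lbar\|_F^2 \le 2/r$ and
$$ \|L^2-\Lbar^2\|_F \le \|L-\Lbar\| \, (\|L\|_F+\|\Lbar\|_F). $$
The work then lies in the spectral norm bound.
Its proof has three ingredients: a scalar Chernoff bound for the degrees,
the replacement of degrees by their means, and a matrix Bernstein
inequality, which rests in turn on the Golden--Thompson inequality or on
Lieb's concavity theorem~\cite{Oliveira2009,Tropp2012}.
Our proof keeps the first two ingredients and replaces the third
by~\eqref{eq:factor}.

\subsection{Scalar Concentration}
That square roots stabilize the variance of counts is classical, and
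Okamoto~\cite{Okamoto1959} proved Gaussian tail bounds for the square root
of a binomial variable.
Our Lemma~\ref{lem:sqrt} is a bound of this type, and we claim no novelty
for it; up to constants, it is also a case of the concentration of convex
Lipschitz functions~\cite{BouLugMas2013}.
We prove it by the tilting argument commonly used for Hoeffding's
lemma~\cite{BouLugMas2013}, together with a weak form of the Bhatia--Davis
variance bound~\cite{BhaDav2000}.
The factorization behind~\eqref{eq:factor} is the one used to compare
Hellinger and total variation distances.

\section{Main Results}
\label{sec:mainresults}

Throughout this section and the Appendix, we assume that $n \ge 3$ and
$r \ge n^{-1}\log n$, and we put
$$ \epsilon = \frac{26 \log^{1/2} n}{r\, n^{1/2}}. $$

\begin{theorem} \label{thm:main}
Under the model~\eqref{eq:model}, with probability at least $1-5n^{-2}$,
the following hold for every open interval $S$.
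\begin{enumerate}[(a)]
\item Define $k,\kbar,X,\Xbar,\delta,\delta'$ from the pair
$(L^2,\Lbar^2)$. If $\min\{\delta,\delta'\} > \epsilon$, then $k=\kbar$.
Whenever $k=\kbar$, there is an orthogonal matrix $O$ such that
$$ \|X - \Xbar O\|_F \le \sqrt{2}\,\epsilon/\delta. $$
\item If the endpoints of $S$ have absolute value at least $\rho>0$, then
the same assertions hold for the pair $(L,\Lbar)$, with $3\epsilon/\rho$ in
place of $\epsilon$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We apply Theorem~\ref{thm:DK} below, in its notation, on the event of
Theorem~\ref{thm:Lbound}.

For (a), we have
$(\lambda_i-\mu_j)\,u_i^\top v_j = u_i^\top (L^2-\Lbar^2) v_j$.
Squaring and summing shows that $\eta=\epsilon$ satisfies~\eqref{eq:eta}.

For (b), an endpoint of $S$ lies weakly between $\lambda_i$ and $\mu_j$
whenever $(i,j)$ is split, so that $\lambda_i^2+\mu_j^2 \ge \rho^2$.
Moreover,
\begin{multline*}
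\sum_{i,j} (\lambda_i^2+\mu_j^2)(\lambda_i-\mu_j)^2 (u_i^\top v_j)^2 \\
 = \|L^2-L\Lbar\|_F^2 + \|L\Lbar-\Lbar^2\|_F^2
 \le (2\epsilon)^2+\epsilon^2 .
\end{multline*}
Hence $\eta = 3\epsilon/\rho$ satisfies~\eqref{eq:eta}.
\end{IEEEproof}

\begin{remark}[Relation to the Original Statement] \label{rem:statement}
Theorem~1 of~\cite{LevLyz2016} is proved by combining Theorems~2 and~3 of
that paper. The former assumes $k=\kbar$ and measures $\delta$ in the
spectrum of $\Lbar^2$, and part~(a) contains the full conclusion of that
argument.
As printed, however, Theorem~1 of~\cite{LevLyz2016} asserts $k=\kbar$
unconditionally and measures $\delta$ in the spectrum of $\Lbar$.
Each of these two changes makes the statement false
(Section~\ref{sec:examples}).
Part~(b) shows that the printed bound, with the unsquared gap, does hold
when $k=\kbar$ and the endpoints of $S$ stay away from zero.
\end{remark}

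\begin{remark}
The proof in~\cite{LevLyz2016} uses $r=\omega(n^{-1}\log n)$ and $r \le 1$.
We need neither restriction.
Our failure probability is at most $1/n$ for $n \ge 5$, and it is summable
in $n$.
\end{remark}

The deterministic half of the proof is the Frobenius norm case of the
Davis--Kahan theorem~\cite{DavKah1970,RohChaYu2011}.
We include the standard argument, which also settles the dimensions.

\begin{theorem} \label{thm:DK}
Let $B u_i = \lambda_i u_i$ and $\Bbar v_j = \mu_j v_j$, where $(u_i)$ and
$(v_j)$ are orthonormal bases of $\R^n$.
Call $(i,j)$ \emph{split} if exactly one of $\lambda_i,\mu_j$ lies in $S$,
and let $\eta>0$ satisfy
\begin{equation} \label{eq:eta}
 \sum_{(i,j) \text{ split}} (\lambda_i-\mu_j)^2 (u_i^\top v_j)^2 \le \eta^2 .
\end{equation}
If $\min\{\delta,\delta'\}>\eta$, then $k=\kbar$.
If $k=\kbar$, then $\|X-\Xbar O\|_F \le \sqrt{2}\,\eta/\delta$ for some
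orthogonal $O$.
\end{theorem}
\begin{IEEEproof}
Let $\alpha$ and $\alpha'$ be the sums of $(u_i^\top v_j)^2$ over the split
pairs with $\lambda_i \in S$ and with $\mu_j \in S$, respectively.
By~\eqref{eq:eta}, $\alpha \le (\eta/\delta)^2$ and
$\alpha' \le (\eta/\delta')^2$.
By Parseval's identity,
$$ \alpha = k - \|\Xbar^\top X\|_F^2, \qquad
   \alpha' = \kbar - \|\Xbar^\top X\|_F^2 . $$
If $\min\{\delta,\delta'\}>\eta$, then $|k-\kbar| = |\alpha-\alpha'|<1$,
so $k=\kbar$.
If $k=\kbar$, take a singular value decomposition
$\Xbar^\top X = U_1 \Sigma U_2^\top$ and set $O=U_1U_2^\top$.
The singular values $\sigma_i$ lie in $[0,1]$, so
$$ \|X-\Xbar O\|_F^2 = 2\sum_i (1-\sigma_i)
   \le 2\sum_i (1-\sigma_i^2) = 2\alpha . $$
\end{IEEEproof}

The probabilistic half is the following bound.
Its second inequality comes from the same argument as the first, and is
used only for part~(b) of Theorem~\ref{thm:main}.

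\begin{theorem} \label{thm:Lbound}
With probability at least $1-5n^{-2}$,
$$ \|L^2-\Lbar^2\|_F \le \epsilon \quad\text{and}\quad
   \|L\Lbar-\Lbar^2\|_F \le \epsilon . $$
\end{theorem}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

We now show that the two corrections in Remark~\ref{rem:statement} are
necessary. Nothing here is used in the proof of Theorem~\ref{thm:main}.
Both examples concern the pair $(L,\Lbar)$ with $r=1$, and claims about
random quantities hold with probability tending to $1$.

\subsection{The Dimensions Need Not Agree}
Let $\calK=J-I$ and $p=1/2$.
The eigenvalues of $\Lbar$ are $1$ and, with multiplicity $n-1$,
$-1/(3n-1)$.
For $S=(-1/n,1/n)$ we thus have $\kbar=n-1$ and $\delta=1-1/n$.
Since $1$ is an eigenvalue of $L$, the equality $k=\kbar$ would force
$\|L\|_F^2 \le 1+1/n$.
But the $A_{ij}$ with $i<j$ are independent and uniform on $\{1,2\}$.
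Hence $d_i=(3/2+o(1))n$ uniformly in $i$, and
$\sum_{i,j} A_{ij}^2=(5/2+o(1))n^2$.
This gives $\|L\|_F^2=10/9+o(1)$, so $k \ne \kbar$.
The interval $(-n^{-2},n^{-2})$ gives the same conclusion for
$(L^2,\Lbar^2)$.

\subsection{The Unsquared Gap Does Not Suffice}
Divide $n=q^4$ objects into $q$ blocks of size $m=q^3$.
For $i \ne j$, let $\calK_{ij}$ be $1$ within blocks and $1/2$ between
blocks. Let the $K_{ij}$ be Bernoulli and let $p=1$.
Write $P$ for the orthogonal projection onto the span of the block
indicators, and $Q=I-P$.
Then $\Abar=\frac32 J+\frac m2 P-I$, with all row sums equal to
$\dbar=(3n+m)/2-1$.
On the range of $P$, the matrix $\Lbar$ has the eigenvalue $1$ once and the
eigenvalue $\mu=(m/2-1)/\dbar \sim 1/(3q)$ with multiplicity $q-1$.
On the range of $Q$ it has the eigenvalue $-1/\dbar$.
Take $S=(\mu/2,2)$, so that $\kbar=q$, $\Xbar\Xbar^\top=P$ and
$\delta \sim \mu/2$.

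Put $W=A-\Abar$ and $\zeta=(n^{-1}\log n)^{1/2}=o(\mu)$.
A symmetric matrix whose entries on and above the diagonal are independent,
centered and bounded by $1$ has spectral norm $O(n^{1/2})$ with probability
tending to $1$~\cite[Cor.~4.4.8]{Vershynin2018}. This applies to $W$.
The matrix $M$ of the Appendix equals $\Lbar+W/\dbar$,
so~\eqref{eq:ratio} and~\eqref{eq:rows} give
$$ \|L-\Lbar-W/\dbar\|_F \le 4\beta\|L\|_F = O(\zeta). $$
Hence $\|L-\Lbar\|$ and $\|QL\|$ are both $O(\zeta)$.
By Weyl's inequality, $k=\kbar$, and every eigenvalue of $L$ but the
largest is at most $2\mu$.
Let $e=\min_O\|X-\Xbar O\|_F$, and note that $\|QX\|_F \le e$.
Taking the columns of $X$ to be eigenvectors, we get
\begin{equation} \label{eq:example} \begin{aligned}
 \|QLP\|_F &\le \|QLX\|_F+\|QL\|\,e \\
   &\le \|QL\|+2\mu e+\|QL\|\,e \le O(\zeta)+3\mu e .
\end{aligned} \end{equation}

On the other hand, $\|WP\|_F^2$ is the sum of
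$m^{-1}(\sum_{j \in b} W_{ij})^2$ over all objects $i$ and blocks $b$.
The $n(q-1)/2$ terms in which the block of $i$ precedes $b$ are
independent, with mean $1/4$ and bounded variance.
Thus $\|WP\|_F^2 \ge nq/10$.
Since $\E\|PWP\|_F^2=q(q-1)/4=o(nq)$, we also have
$\|QWP\|_F^2=\Omega(nq)$, and so $\|QLP\|_F=\Omega((q/n)^{1/2})$.
Comparison with~\eqref{eq:example} yields
$$ e = \Omega\left( \frac{n^{1/8}}{\delta\, r\, n^{1/2}} \right). $$
So even when $k=\kbar$, the dependence on $\rho$ cannot be dropped from
Theorem~\ref{thm:main}(b).

\section{Discussion}
\label{sec:discussion}

The robustness theorem of~\cite{LevLyz2016} follows from a single scalar
inequality, applied once to degrees and once to paths of length two.
Independence is used only within pairs of rows of $Y$, so the proof applies
unchanged if the variables in any two rows are mutually independent.
Spectral norm methods remain useful for other purposes: they can give
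sharper bounds for eigenspaces of small dimension, which is information
that Theorem~\ref{thm:main} does not exploit.

\appendix[Concentration of $L^2$ and $L\Lbar$]

We first record Chernoff's bound on the square-root scale.

\begin{lemma} \label{lem:sqrt}
Let $Z$ be a finite sum of independent nonnegative random variables.
Suppose that the square root of each summand lies in a fixed interval of
length $s$, which may depend on the summand. Then for all $t>0$,
$$ \Pr\left[\, \big|\sqrt{Z}-\sqrt{\E Z}\big| > st \,\right]
   \le 2e^{-t^2}. $$
\end{lemma}
\begin{IEEEproof}
We may assume that $s=1$ and $m=\sqrt{\E Z}>0$.
If $\sqrt{U} \in [a,b]$ with $a \ge 0$ and $b=a+1$, then
$$ (U-ab)^2-U = (U-a^2)(U-b^2) \le 0, $$
so $\VAR U \le \E(U-ab)^2 \le \E U$, whatever the law of $U$.
The first two derivatives of $\theta \mapsto \log \E e^{\theta U}$ are the
mean and variance of $U$ under its law reweighted by $e^{\theta U}$.
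Adding over the summands, we find that $\psi(\theta)=\log\E e^{\theta Z}$
satisfies $\psi'' \le \psi'$.
Thus $e^{-\theta}\psi'(\theta)$ is nonincreasing, and it equals $m^2$ at
$\theta=0$. Integrating gives $\psi(\theta) \le m^2(e^\theta-1)$ for all
real $\theta$.

For $x>0$, take $\theta=\log(x/m) \ge 1-m/x$.
Markov's inequality bounds $\Pr[Z \ge x^2]$ if $x>m$, and $\Pr[Z \le x^2]$
if $x<m$, by
$$ e^{\psi(\theta)-\theta x^2} \le e^{m(x-m)-x(x-m)} = e^{-(x-m)^2}. $$
Apply this with $x=m+t$ and, if $m>t$, with $x=m-t$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:Lbound}]
Put $t=2\log^{1/2} n$, and normalize $A$ by the expected degrees:
$M_{ij}=A_{ij}/(\dbar_i\dbar_j)^{1/2}$, so that $\E M=\Lbar$.
Let $(G,N)$ be either $(L,M)$ or $(\Lbar,\Lbar)$, and set $H=\E[MN]$.
We must show that $\|LG-\Lbar^2\|_F \le \epsilon$.

\emph{Step 1: Apply the lemma.}
The summands of $d_i$ have square roots in $[\sqrt{r},\sqrt{1+r}]$, an
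interval of length at most $(1+r)^{-1/2}$.
The $h$th summand of $(MN)_{ij}=\sum_h M_{ih}N_{hj}$ has square root in
$[c_h r,\, c_h(1+r)]$, an interval of length
$$ c_h = (\dbar_i\dbar_j)^{-1/4}\,\dbar_h^{-1/2} \le 1/(nr). $$
These summands involve disjoint sets of the independent entries of $Y$,
with one exception.
If $N=M$ and $i \ne j$, then the terms $h=i$ and $h=j$ share $A_{ij}$, and
we merge them into the single term $(c_i^2+c_j^2)\,rA_{ij}$.
Since $\sqrt{rA_{ij}} \in [r,r+\frac12]$, its square root also lies in an
interval of length $1/(nr)$.

By Lemma~\ref{lem:sqrt} and the union bound, outside an event of
probability at most $2(n+2n^2)n^{-4} \le 5n^{-2}$ we have, for all $i,j$
and both choices of $N$,
\begin{align}
 \big| d_i^{1/2}-\dbar_i^{1/2} \big| &\le t\,(1+r)^{-1/2},
     \label{eq:degrees} \\
 \big| (MN)_{ij}^{1/2}-H_{ij}^{1/2} \big| &\le t/(nr).
     \label{eq:paths}
\end{align}
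The rest of the proof is deterministic.

\emph{Step 2: Restore the observed degrees.}
Let $\beta=t\,((1+r)nr)^{-1/2}$, which is at most $2$ because
$nr \ge \log n$.
Since $d_i,\dbar_i \ge nr$, inequality~\eqref{eq:degrees} shows that
$d_i^{1/2}$ and $\dbar_i^{1/2}$ are within a factor $1+\beta$ of each
other. Therefore
\begin{equation} \label{eq:ratio}
 (1+\beta)^{-2} L_{ij} \le M_{ij} \le (1+\beta)^2 L_{ij} .
\end{equation}
All entries being positive, $(MN)_{ij}^{1/2}$ and $(LG)_{ij}^{1/2}$ are
within a factor $(1+\beta)^2 \le 1+4\beta$ of each other.
Next, every row of $L$ satisfies
\begin{equation} \label{eq:rows}
 \sum_h L_{ih}^2 = \sum_h \frac{A_{ih}}{d_i}\cdot\frac{A_{ih}}{d_h}
   \le \frac{1+r}{nr},
\end{equation}
and likewise for $\Lbar$.
By the Cauchy--Schwarz inequality, $(LG)_{ij} \le (1+r)/(nr)$.
The two square roots thus differ by at most
$4\beta\,((1+r)/(nr))^{1/2}=4t/(nr)$, and~\eqref{eq:paths} gives
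\begin{equation} \label{eq:entrywise}
 \big| (LG)_{ij}^{1/2}-H_{ij}^{1/2} \big| \le 5t/(nr)
 \quad\text{for all } i,j.
\end{equation}

\emph{Step 3: Sum over the entries.}
Write $H=\Lbar^2+V$. If $N=\Lbar$, then $V=0$.
If $N=M$, then $V$ is diagonal by independence, and
$\VAR A_{ih} \le \E Y_{ih} \le \Abar_{ih}$ gives
$$ 0 \le V_{ii} = \sum_h \frac{\VAR A_{ih}}{\dbar_i\dbar_h}
     \le \frac{1}{nr} \le 1 . $$
So $LG$, $\Lbar^2$ and $V$ all have spectral norm at most $1$, and the
entries of $LG+H$ sum to $\onevec^\top(LG+H)\onevec \le 3n$.
By~\eqref{eq:factor} and~\eqref{eq:entrywise},
$$ \|LG-H\|_F^2 \le 2\cdot 3n\cdot\Big(\frac{5t}{nr}\Big)^2
   = \frac{600\log n}{nr^2}. $$
Finally, $\|H-\Lbar^2\|_F=\|V\|_F \le 1/(r n^{1/2})$.
Since $\sqrt{600}+1<26$ and $\log n \ge 1$, the triangle inequality gives
$\|LG-\Lbar^2\|_F \le \epsilon$.
\end{IEEEproof}

\end{document}
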